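# The Price of Decentralization in Cooperative Multi-Agent Reinforcement Learning Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative multi-agent reinforcement learning (MARL) usually restricts each agent to act on its own observations. For heterogeneous agents on a general network, Jackson and Lacker bounded the resulting loss under convexity, and left open non-convex objectives, coupled dynamics and common noise. We resolve these cases in discrete time. Suppose that agents with independent transitions interact at $H$ steps, through $p$-dimensional features, on a network of degree $d$. We prove that the worst-case loss per agent is $\Theta(\min\{H,H^{3/2}\sqrt{p/d}\})$, whatever the horizon and the state and action spaces. With coupled dynamics and common noise, the rate $1/\sqrt d$ persists with a constant exponential in the horizon, and common noise alone makes this exponential necessary. For diffusions, we show that the Jackson–Lacker criterion fails without convexity, and that the Gaussian width of the objective's gradients can replace it. Our main tool is a horizon-free chaining inequality for jointly controlled processes.

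## 1 Introduction

Reinforcement learning is widely used to coordinate large teams, such as vehicle fleets and sensor networks. An optimal policy for $n$ agents maps their joint state to a joint action, so its description can be exponential in $n$. Practical methods therefore search over *decentralized* policies, in which an agent sees only its own history and public information. However well such a method learns, it loses the difference between the best centralized policy and the best decentralized one.

Mean-field theory shows that this difference is small when the agents are exchangeable. Real teams have distinct members and irregular networks. Jackson and Lacker [15] gave a non-asymptotic bound for such teams. For independently controlled diffusions with a *convex* terminal cost $G$, the loss is at most a constant times

$$n\sum_{i<j}\|\partial_{ij}G\|_\infty^2, \tag{1}$$

which is $O(1/d)$ for pairwise costs on a $d$-regular graph. Without convexity, their results require a smallness condition, such as a short horizon. They also list joint costs of actions, general dynamics, coupled states and common noise as open extensions [15, Section 1.4]. Convexity is a serious restriction, since it excludes teams that must choose between several good conventions. This leads to our question: *How much does a heterogeneous team lose by decentralizing when its objective is not convex?*

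**Contributions.** We determine the rate in the degree, and show that the dependence on the horizon is governed by common noise.

**A sharp bound for independent transitions.** On every $d$-regular network, the loss is $O(H^{3/2}\sqrt{p/d})$, and this is optimal simultaneously in $H$, $p$ and $d\ge Hp$ (Theorem 4.2). For a general smooth objective, the loss is at most a universal constant times the Gaussian width of its gradients (Theorem 4.3). These bounds do not depend on the number of control steps, so the second passes to diffusions (Corollary 4.4). In contrast, (1) can vanish while the loss stays constant (Proposition 4.5).

**Coupled dynamics and common noise.** With both features present, the loss is still $O(1/\sqrt d)$, with a constant exponential in the horizon $T$ (Theorem 4.6). The exponential is necessary even if the agents interact only through a terminal reward. In particular, a public signal can cause a constant loss on a complete graph of $2^{T-2}$ agents (Theorem 4.7).

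**Related work.** The closest work is [15], which extends a result for quadratic control costs [17]. To our knowledge, no earlier quantitative bound covers non-convex dynamic teams on arbitrary networks without a smallness condition.

*Mean-field RL and control.* Rates are known for exchangeable agents or finitely many classes [13, 20, 21], including non-convex costs [8, 9] and common noise [22]. Graphon methods [14] allow non-uniform interactions, but assume a convergent sequence of dense graphs. Methods based on correlation decay [23] target networks of small degree.

*Other related works.* Gradient complexity controls the mean-field approximation of partition functions [11, 12, 1], and its role for graphs of large degree appears in [2]. Our use of minimax duality over gradients follows Augeri [1]. Bei and Wu [4] bound the gain from optimizing in hindsight under random restrictions, and obtain optimal sampling rates for dense constraint satisfaction; see also [5]. The case $T=1$ of our problem is of this static kind. Our contribution is the dynamic case, in which every agent's actions adapt to every other agent's noise. Our common-noise construction adapts the sum-check protocol [18], in the spirit of streaming proofs for indexing [10].

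## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, let $|\cdot|$ be the Euclidean norm, and let $\mathbb B$ be the unit ball of $\mathbb R^p$. For $y\in(\mathbb R^p)^n$, write $(Wy)_i=\sum_jW_{ij}y_j$. The Gaussian width of a bounded set $\Theta$ is $w(\Theta)=\mathbb E\sup_{\theta\in\Theta}\langle\theta,\gamma\rangle$, where $\gamma$ is a standard Gaussian vector. The letters $c,C$ denote positive universal constants.

### 2.1 Problem formulation

There are $n$ agents, each with state space $\mathcal S$ and action space $\mathcal A$, and a weight matrix $W\in\mathbb R^{n\times n}$. Initial states are independent, with laws $\mu_i$. At step $t\in[T]$, agent $i$ is in state $s_{i,t}$ and takes action $a_{i,t}$. It experiences the *field*

$$m_{i,t}=\sum_jW_{ij}\,\phi_{j,t}(s_{j,t},a_{j,t}),\qquad \phi_{j,t}:\mathcal S\times\mathcal A\to\mathbb B,$$

and earns $r_{i,t}(s_{i,t},a_{i,t},m_{i,t})$. A public signal $\xi_t$, the *common noise*, is then drawn independently of the past. The next states are drawn independently across agents:

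$$s_{i,t+1}\sim P_{i,t}(\cdot\mid s_{i,t},a_{i,t},m_{i,t},\xi_t).$$

The value of a policy is $V^\pi=\frac1n\mathbb E\sum_{i,t}r_{i,t}$.

**Assumption 2.1 (Bounded, Lipschitz interactions).** The absolute row and column sums of $W$ are at most $1$. Rewards lie in $[-1,1]$ and are $1$-Lipschitz in $m\in\mathbb B$. Transition kernels are $\beta$-Lipschitz in $m$ in total variation. The features $\phi_{j,t}$ vanish outside a set $\mathcal H\subseteq[T]$ of $H\ge1$ *interaction steps*.

The system is *transition-independent* [3] if there is no signal and the kernels do not depend on the field. We then take $\beta=0$.

**Assumption 2.2 (Spaces).** The action and signal sets are finite. In a transition-independent system, $\mathcal S$ may be any measurable space, with all data measurable. Otherwise $\mathcal S$ is finite.

**Definition 2.3 (Price of decentralization).** A *centralized* policy chooses the joint action using the entire history. In a *decentralized* policy, each agent uses its own states and actions, the past signals, and a private random seed. Let $V^*$ and $V^{\rm dec}$ be the suprema of $V^\pi$ over these classes, and let $\mathrm{Gap}=V^*-V^{\rm dec}$.

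The network enters our bounds only through

$$\kappa=\max\Big\{\frac1n\sum_i|W_{i\cdot}|,\ \frac1n\sum_j|W_{\cdot j}|\Big\}\le\frac{\|W\|_F}{\sqrt n}.$$

For averaging over the neighbors in any $d$-regular graph, $\kappa=1/\sqrt d$.

**Motivating examples.**

- **Choosing a convention.** Robots have private preferences over headings and earn $\langle\phi_i,m_i\rangle$ for aligning with their neighbors. Every common heading is a good convention, so the problem is not convex.
- **Channel selection.** Transmitters with different traffic processes lose throughput when nearby transmitters use the same channel. Weather acts as common noise.

## 3 Approach: Frozen Fields and Prices

The agents interact only through their fields. We therefore fix the fields in advance and charge the team for failing to produce them, as in Lagrangian relaxations of weakly coupled problems [25]. Put

$$\mathcal M=\{Wy:y\in\mathbb B^n\},\qquad \Lambda=2(1+2\beta)^T-1.$$

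Note that $\Lambda=1$ when $\beta=0$.

**Definition 3.1 (Frozen problem).** A *plan* $m$ and a *price* $u$ are sequences of functions $m_t(\xi_{<t})\in\mathcal M$ and $u_t(\xi_{<t})\in\Lambda\mathbb B^n$ that vanish for $t\notin\mathcal H$. In its frozen problem, agent $i$ moves according to the planned field and earns

$$r_{i,t}(s,a,m_{i,t})+\langle(W^\top u_t)_i,\phi_{i,t}(s,a)\rangle.$$

Let $v_i(m,u)$ be the optimal value of this single-agent problem, and define

$$U=\sup_m\min_u\frac1n\Big[\sum_iv_i(m,u)-\mathbb E\sum_t\langle u_t,m_t\rangle\Big]. \tag{2}$$

**Lemma 3.2 (Rounding).** $U\le V^{\rm dec}+\Lambda H\kappa$.

The proof is in Appendix C.

### 3.1 Overview of approach

It remains to show that $V^*$ is not much larger than $U$. A central controller selects its fields in response to the agents' noise, so the relevant plan is known only in hindsight. We treat the $n$ trajectories as a sample and compare them with the values $v_i(m,u)$ uniformly over plans and prices. These parameters range over sets of small width:

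$$w(\mathcal M)=\sum_j\mathbb E\Big|\sum_iW_{ij}\gamma_i\Big|\le\sqrt p\,n\kappa,\qquad\text{and likewise}\quad w(W^\top\mathbb B^n)\le\sqrt p\,n\kappa. \tag{3}$$

The difficulty is that centrally controlled trajectories are dependent. Applying a standard sampling bound at each step would lose a factor that grows with $T$.

## 4 Theoretical Guarantees and Analysis Approach

Our first result removes this factor. Write $\tau_i=(s_{i,1},a_{i,1},\dots,s_{i,T},a_{i,T})$.

**Theorem 4.1 (Chaining under central control).** Consider transition-independent dynamics and a bounded set $\Theta\subset(\mathbb R^k)^n$. Let $\Phi_i(\tau_i,\theta_i)$ be bounded, measurable, and $1$-Lipschitz in $\theta_i$. Let $v_i(\theta_i)$ be the largest expectation of $\Phi_i(\tau_i,\theta_i)$ that agent $i$ can attain alone. Then every centralized policy satisfies

$$\mathbb E\sup_{\theta\in\Theta}\sum_i\big[\Phi_i(\tau_i,\theta_i)-v_i(\theta_i)\big]\le C\,w(\Theta).$$

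Without control, this follows from symmetrization and vector contraction [19]. With control, the difference of two nearby value functions can fluctuate by much more than its range. Our proof in Appendix B uses the fact that this happens only when the agent accumulates regret. We charge each link of the chain to a fraction of that regret, and choose the fractions so that the charges telescope.

**Theorem 4.2 (Sharp price of decentralization).**

(a) Every transition-independent system satisfies
$$\mathrm{Gap}\le\min\{2H,\ CH^{3/2}\sqrt p\,\kappa\}.$$

(b) For all $H,p,d\ge1$, some transition-independent system on the complete graph of degree $d$ satisfies
$$\mathrm{Gap}\ge c\min\{H,\ H^{3/2}\sqrt{p/d}\}.$$

**Remark.** In part (a), the value of a decentralized policy depends only on each agent's state-action marginals. For finite $\mathcal S$, Markov policies reproduce these marginals. A learner can thus search over $nT|\mathcal S||\mathcal A|$ parameters and retain the guarantee.

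The network structure can be replaced by a condition on gradients.

**Theorem 4.3 (General objectives).** Consider transition-independent dynamics with the objective

$$\mathbb E\Big[\sum_i\rho_i(\tau_i)+G\big(z_1(\tau_1),\dots,z_n(\tau_n)\big)\Big].$$

Here the $\rho_i$ are bounded and measurable, the $z_i$ are measurable maps into a compact convex set $\mathcal Z\subseteq\mathbb B$, and $G$ is continuously differentiable near $\mathcal Z^n$. Then

$$\mathrm{Gap}\le C\,w(\nabla G),\qquad w(\nabla G):=w\big(\{\nabla G(z):z\in\mathcal Z^n\}\big).$$

For continuous time, consider

$$dX^i_t=b_i(X^i_t,\alpha^i_t)\,dt+\sigma_i(X^i_t,\alpha^i_t)\,dB^i_t,\qquad t\in[0,1], \tag{4}$$

with Lipschitz coefficients, deterministic initial states and independent Brownian motions. Let $\rho_i=\int_0^1\ell_i(X^i_t,\alpha^i_t)\,dt$, where $\ell_i$ is continuous and $|\ell_i(x,\alpha)|/(1+|\alpha|^2)$ is bounded. Controls are square-integrable and progressively measurable. Centralized controls use the joint Brownian filtration, while a decentralized $\alpha^i$ uses only that of $B^i$.

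**Corollary 4.4 (Diffusions).**

(a) Theorem 4.3 holds for (4) when each $z_i$ is a continuous function of the path $X^i$.

(b) Suppose instead that the interaction reward is $\int_0^1F(\phi(X^1_t),\dots,\phi(X^n_t))\,dt$. Assume that $\phi$ is Lipschitz with values in $\mathbb B$, that $F$ is continuously differentiable with $|\nabla_iF|\le1/n$, and that $b_i,\sigma_i$ are uniformly bounded. Then $\mathrm{Gap}\le C'\big(w(\nabla F)+\sqrt{w(\nabla F)}\big)$, where $C'$ depends only on the coefficient bound and the Lipschitz constant of $\phi$.

For example, take the non-convex reward $\frac1n\sum_{i,j}J_{ij}\cos(X^i_1-X^j_1)$ with $J$ symmetric. Using $z_i=(\cos X^i_1,\sin X^i_1)$ and the calculation in (3) gives $\mathrm{Gap}\le C\sqrt{\operatorname{Tr}(J^2)/n}$. Thus the condition $\operatorname{Tr}(J^2)=o(n)$ of [15] still suffices here. Their general criterion (1), however, does not survive.

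**Proposition 4.5 (Small cross-derivatives do not suffice).** Let $dX^i=\alpha^i\,dt+dB^i$ be scalar, with $X^i_0=0$ and $\ell_i=-|\alpha|^2/(2n)$. There are smooth, uniformly bounded terminal rewards $G:\mathbb R^n\to\mathbb R$ for which both (1) and $\sup_x\|\nabla^2G(x)\|_{\rm op}$ are $O(1/n)$, but $\mathrm{Gap}\ge1/8-o(1)$.

We now return to the full model of Section 2.

**Theorem 4.6 (Coupled dynamics and common noise).** Every system with finite $\mathcal S$ satisfies

$$\mathrm{Gap}\le\big(C(1+\beta)|\mathcal S||\mathcal A|\big)^{T+1}\sqrt p\,\kappa.$$

**Theorem 4.7 (The exponential is necessary).** Let $q$ be prime and $L,N\ge1$. There is a system of $n=2^LN$ agents on the complete graph, with $|\mathcal S|=|\mathcal A|=p=q$, $T=L+2$, $H=1$ and $\beta=0$, such that

$$\mathrm{Gap}\ge\frac{(1-1/q)^L}{4\sqrt N}.$$

**Remark.** Taking $q=7$ gives $\mathrm{Gap}\ge1.2^{\,T-2}\kappa/6$ with seven states and seven actions. Taking $q\in[2L,4L]$ and $N=1$ gives $\mathrm{Gap}\ge1/8$ with $2^{T-2}$ agents. Without the signal, Theorem 4.2 would bound the gap by $C\sqrt{q/n}$ for every $T$.

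## 5 Conclusion and Future Works

Decentralized policies are near-optimal on every network of sufficiently large degree, without symmetry or convexity. For independent transitions, degree of order $H^3p/\varepsilon^2$ is sufficient for a small loss $\varepsilon$, and necessary in the worst case. With common noise, the required degree is exponential in the horizon, even though every agent observes that noise.

**Limitations and future work.** We bound the loss of a policy class and do not give an efficient algorithm for optimizing over it, a problem that contains Max-Cut. Theorem 4.2(b) uses exponentially many states and actions in $Hp$. We do not determine the base of the exponential in Theorem 4.6. Our continuous-time results cover only independent dynamics, and we do not claim that Corollary 4.4(b) is sharp.

## A Mathematical Background

**Outline of the appendices.** Appendix B proves the chaining inequality, and Appendix C the rounding lemma. Appendices D and E prove the upper bounds. Appendix F gives the lower bounds.

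We use the following standard results. See [6, 24] for Facts A.2–A.4.

**Fact A.1 (Majorizing measure theorem [24]).** Every finite $\Theta\subset\mathbb R^k$ has subsets $\Theta_j$ with $|\Theta_0|=1$ and $|\Theta_j|\le2^{2^j}$ such that
$$\sup_{\theta\in\Theta}\sum_{j\ge0}2^{j/2}\operatorname{dist}(\theta,\Theta_j)\le Cw(\Theta).$$

**Fact A.2 (Width calculus).** If $|f(\theta)-f(\theta')|\le|h(\theta)-h(\theta')|$ for all $\theta,\theta'$, then $w(f(\Theta))\le w(h(\Theta))$ (Sudakov–Fernique). The width of a set of concatenated vectors is at most the sum of the widths of its blocks. The width of the image of an average of maps is at most the average of their widths.

**Fact A.3 (Symmetrization).** For independent $X_i$,
$$\mathbb E\sup_\theta\sum_i\big[f_i(X_i,\theta)-\mathbb Ef_i(X_i,\theta)\big]\le\sqrt{2\pi}\,\sup_xw\big(\{(f_i(x_i,\theta))_i:\theta\}\big).$$

**Fact A.4 (Signs and codes).** A sum of $N$ independent uniform signs has expected absolute value at least $\sqrt{N/3}$. The cube $\{\pm1\}^k$ contains at least $e^{k/8}$ points at pairwise Hamming distance at least $k/4$.

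**Fact A.5 (Boué–Dupuis [7]).** For bounded measurable $f$,
$$\log\mathbb Ee^{f(B_1)}=\sup_\alpha\mathbb E\Big[f\Big(B_1+\int_0^1\alpha_t\,dt\Big)-\frac12\int_0^1|\alpha_t|^2dt\Big],$$
where $\alpha$ ranges over square-integrable progressively measurable controls.

## B Proof of the Chaining Inequality

Fix an agent $i$ and a parameter $\theta$. On the agent's own histories $h=(s_1,a_1,\dots,s_t)$, define

$$Q_{i,T}(h,a)=\Phi_i((h,a),\theta_i),\qquad V_{i,t}(h)=\max_aQ_{i,t}(h,a),$$
$$Q_{i,t}(h,a)=\int V_{i,t+1}(h,a,s')\,P_{i,t}(ds'\mid s_t,a)\quad(t<T),\qquad Q_{i,0}=\int V_{i,1}\,d\mu_i=v_i(\theta_i).$$

All these functions are $1$-Lipschitz in $\theta_i$. Write $V_{i,t}(\theta)$ and $Q_{i,t}(\theta)$ for their values along the centrally controlled trajectory, and set

$$R_{i,t}(\theta)=V_{i,t}(\theta)-Q_{i,t}(\theta)\ge0,\qquad R_i(\theta)=\sum_{t=1}^TR_{i,t}(\theta),\qquad Y_i(\theta)=Q_{i,T}(\theta)-Q_{i,0}(\theta).$$

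Thus $R_i$ is the agent's total regret, and we must bound $\mathbb E\sup_\theta\sum_iY_i(\theta)$.

Let $\mathcal F_t$ be the joint history through the actions at step $t$. Given $\mathcal F_{t-1}$, the states $s_{i,t}$ are independent, and $V_{i,t}(\theta)$ has mean $Q_{i,t-1}(\theta)$. This gives the performance difference identity [16]:

$$\mathbb E[Y_i(\theta)+R_i(\theta)]=\sum_t\mathbb E[V_{i,t}(\theta)-Q_{i,t-1}(\theta)]=0. \tag{5}$$

**Lemma B.1 (Two-point bound).** Fix $\theta,\theta'\in\Theta$ and numbers $c_i\ge0$. Put $\delta_i=|\theta_i-\theta_i'|$ and $c_i'=c_i/(1+2c_i\delta_i)$. Then

$$\mathbb E\exp\Big(\sum_i\big[c_i(Y_i(\theta)-Y_i(\theta'))+c_i'R_i(\theta)-c_iR_i(\theta')\big]\Big)\le\exp\Big(2\sum_ic_i^2\delta_i^2\Big).$$

*Proof.* Let $D_{i,t}=Q_{i,t}(\theta)-Q_{i,t}(\theta')$ and $\bar D_{i,t}=V_{i,t}(\theta)-V_{i,t}(\theta')$. Both lie in $[-\delta_i,\delta_i]$. On this interval, the affine function $f_i(x)=1+c_i(x+\delta_i)$ satisfies $f_i\ge1$ and $c_i'\le c_i/f_i\le c_i$. Since $D_{i,t}=\bar D_{i,t}+R_{i,t}(\theta')-R_{i,t}(\theta)$ and regrets are nonnegative,

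$$\frac{f_i(D_{i,t})}{f_i(\bar D_{i,t})}=1+\frac{c_i\,(R_{i,t}(\theta')-R_{i,t}(\theta))}{f_i(\bar D_{i,t})}\le\exp\big(c_iR_{i,t}(\theta')-c_i'R_{i,t}(\theta)\big).$$

Conditional independence gives $\mathbb E[\prod_if_i(\bar D_{i,t})\mid\mathcal F_{t-1}]=\prod_if_i(D_{i,t-1})$. Hence

$$M_t=\prod_if_i(D_{i,t})\exp\Big(\sum_{l\le t}\big[c_i'R_{i,l}(\theta)-c_iR_{i,l}(\theta')\big]\Big)$$

is a supermartingale, and $\mathbb E[M_T/M_0]\le1$. Finally, $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, so

$$\log\frac{f_i(D_{i,T})}{f_i(D_{i,0})}\ge c_i(D_{i,T}-D_{i,0})-2c_i^2\delta_i^2.$$

The claim follows because $D_{i,T}-D_{i,0}=Y_i(\theta)-Y_i(\theta')$. ∎

*Proof of Theorem 4.1.* By continuity in $\theta$ and monotone convergence, we may assume that $\Theta$ is finite. Take the sets from Fact A.1, and replace $\Theta_J$ by $\Theta$ for some sufficiently large $J$. For each $\theta$, let $\theta^j$ be a nearest point of $\Theta_j$. Then $\theta^J=\theta$, the point $\theta^0$ is common to all $\theta$, and

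$$\Gamma:=\sup_\theta\sum_{j=0}^J2^{j/2}|\theta-\theta^j|\le Cw(\Theta).$$

With $\eta_j=|\theta^j-\theta^{j-1}|$, the triangle inequality gives $\sum_{j=1}^J2^{j/2}\eta_j\le3\Gamma$.

**Step 1: Weights.** Let $\lambda_j=2^{j/2}/\eta_j$, with $\lambda_j=0$ if $\eta_j=0$. Put $\delta_{ij}=|\theta^j_i-\theta^{j-1}_i|$ and

$$\chi_{i,0}=1,\qquad\chi_{i,j}=\frac{\chi_{i,j-1}}{1+2\lambda_j\chi_{i,j-1}\delta_{ij}}.$$

These weights lie in $(0,1]$ and satisfy $0\le\chi_{i,j-1}-\chi_{i,j}\le2\lambda_j\delta_{ij}$. Define

$$X_j=\sum_i\Big[\chi_{i,j-1}\big(Y_i(\theta^j)-Y_i(\theta^{j-1})\big)+\chi_{i,j}R_i(\theta^j)-\chi_{i,j-1}R_i(\theta^{j-1})\Big].$$

**Step 2: Union bound.** If $\eta_j=0$, then $X_j=0$. Otherwise, apply Lemma B.1 to $(\theta^j,\theta^{j-1})$ with $c_i=\lambda_j\chi_{i,j-1}$, so that $c_i'=\lambda_j\chi_{i,j}$. This gives $\mathbb Ee^{\lambda_jX_j}\le e^{2^{j+1}}$. For $x\ge0$, Markov's inequality yields

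$$\Pr\big[X_j>(4+x)2^{j/2}\eta_j\big]\le e^{-(2+x)2^j}.$$

This event depends on $\theta$ only through $(\theta^0,\dots,\theta^j)$, which takes at most $2^{2^{j+1}}\le e^{1.4\cdot2^j}$ values. Also $\sum_{j\ge1}e^{-(0.6+x)2^j}\le e^{-x}$. So with probability at least $1-e^{-x}$, none of these events occurs.

In that case, sum over $j$. The regret terms telescope, and $\chi_{i,J}R_i(\theta)\ge0$. Therefore, for all $\theta$,

$$\sum_{i,j}\chi_{i,j-1}\big(Y_i(\theta^j)-Y_i(\theta^{j-1})\big)\le\sum_iR_i(\theta^0)+3(4+x)\Gamma. \tag{6}$$

**Step 3: Removing the weights.** Each $Y_i$ is $2$-Lipschitz in $\theta_i$. Summation by parts and Cauchy–Schwarz give

$$\begin{aligned}
\sum_{i,j}(1-\chi_{i,j-1})\big(Y_i(\theta^j)-Y_i(\theta^{j-1})\big)
&=\sum_{i,j}(\chi_{i,j-1}-\chi_{i,j})\big(Y_i(\theta)-Y_i(\theta^j)\big)\\
&\le4\sum_j\lambda_j\eta_j\,|\theta-\theta^j|\le4\Gamma.
\end{aligned}$$

Adding this to (6) shows that, with probability at least $1-e^{-x}$,

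$$\sup_\theta\sum_iY_i(\theta)-\sum_i\big[Y_i(\theta^0)+R_i(\theta^0)\big]\le(16+3x)\Gamma.$$

The subtracted sum has mean zero by (5). Integrating the tail gives $\mathbb E\sup_\theta\sum_iY_i(\theta)\le19\Gamma$. ∎

## C Proof of the Rounding Lemma

Fix a plan $m$. Run a decentralized policy $\pi$ in the *frozen system*, in which $m$ replaces the true fields. Let $\rho(\pi)$ be its expected total reward per agent, without prices. Let $y_t\in\mathbb B^n$ be its vector of mean features given $\xi_{<t}$, and put

$$\varepsilon_t(\pi)=\frac1n\sum_i\mathbb E|(Wy_t)_i-m_{i,t}|.$$

The frozen problems are separate, so the expression optimized in (2) equals

$$\sup_\pi\Big[\rho(\pi)+\frac1n\mathbb E\sum_t\langle u_t,Wy_t-m_t\rangle\Big].$$

The attainable pairs $(\rho,y)$ form a bounded finite-dimensional set. It is convex, because each agent can mix two policies using its seed. Prices form a compact convex set. By the minimax theorem, the minimum over $u$ equals

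$$\sup_\pi\Big[\rho(\pi)-\Lambda\sum_{t\in\mathcal H}\varepsilon_t(\pi)\Big]. \tag{7}$$

Now run $\pi$ in the true and frozen systems with the same signals, seeds and initial states. Couple each agent's two transitions maximally, independently across agents. For transition-independent dynamics, simply use the same trajectories.

Let $q_t$ be the expected fraction of agents whose two histories differ by step $t$, so that $q_1=0$. Let $f_t$ be the expected average distance between the true and planned fields. We have

$$m^{\rm true}_t-m_t=W(\phi^{\rm true}_t-\phi^{\rm frozen}_t)+W(\phi^{\rm frozen}_t-y_t)+(Wy_t-m_t).$$

The first term contributes at most $2q_t$ to $f_t$, by the column-sum bound. Frozen agents are independent given the signals, so coordinate $i$ of the second term has expected norm at most $|W_{i\cdot}|$. Set $e_t=\kappa+\varepsilon_t(\pi)$ for $t\in\mathcal H$, and $e_t=0$ otherwise. Then

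$$f_t\le2q_t+e_t,\qquad q_{t+1}\le q_t+\beta f_t\le(1+2\beta)q_t+\beta e_t.$$

Unrolling the recursion gives $\sum_tq_t\le\frac12\big((1+2\beta)^T-1\big)\sum_te_t$. The average rewards at step $t$ differ in expectation by at most $2q_t+f_t\le4q_t+e_t$. Hence

$$V^\pi\ge\rho(\pi)-\Lambda\sum_te_t=\rho(\pi)-\Lambda\sum_{t\in\mathcal H}\varepsilon_t(\pi)-\Lambda H\kappa.$$

So (7) is at most $V^{\rm dec}+\Lambda H\kappa$ for every plan, which proves Lemma 3.2. ∎

## D Upper Bounds for Independent Transitions

*Proof of Theorem 4.2(a).* Replacing all fields by zero changes the value of any policy by at most $H$. The resulting problem is separable, so by (5) it has a decentralized optimum. Thus $\mathrm{Gap}\le2H$.

For the second bound, let $\theta=(m_t,g_t)_{t\in\mathcal H}$ range over $\Theta=(\mathcal M\times W^\top\mathbb B^n)^H$, and set $m_t=g_t=0$ at other steps. Define

$$\Phi_i(\tau_i,\theta_i)=\sum_t\big[r_{i,t}(s_{i,t},a_{i,t},m_{i,t})+\langle g_{i,t},\phi_{i,t}(s_{i,t},a_{i,t})\rangle\big].$$

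This function is $\sqrt{2H}$-Lipschitz in $\theta_i$, and $w(\Theta)\le2H\sqrt p\,n\kappa$ by (3). Fix a centralized policy and let $Z=\sup_\theta\sum_i(\Phi_i-v_i)$. Theorem 4.1 gives $\mathbb EZ\le CH^{3/2}\sqrt p\,n\kappa$.

Fix an outcome, and let $m$ be its realized field sequence. This sequence is a plan. For every price $u$ we have $\langle W^\top u_t,\phi_t\rangle=\langle u_t,m_t\rangle$. With $g_t=W^\top u_t$, the realized total reward therefore equals

$$\sum_i\Phi_i(\tau_i,\theta_i)-\sum_t\langle u_t,m_t\rangle\le\sum_iv_i(m,u)-\sum_t\langle u_t,m_t\rangle+Z.$$

Minimizing over $u$ bounds it by $nU+Z$. Take expectations and apply Lemma 3.2 with $\Lambda=1$. ∎

*Proof of Theorem 4.3.* Let $\Theta$ be the convex hull of $\nabla G(\mathcal Z^n)$. It is compact and has width $w(\nabla G)$. Apply Theorem 4.1 to $\Phi_i=\rho_i+\langle\theta_i,z_i\rangle$, and call the resulting supremum $Z$. Then $\mathbb EZ\le Cw(\nabla G)$.

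Let $\mathcal K$ be the set of pairs $(\bar\rho,y)=(\mathbb E\sum_i\rho_i,\mathbb Ez)$ attained by decentralized policies. It is bounded and convex, as in Appendix C. For a realized centralized outcome $(\rho,z)$, where $\rho=\sum_i\rho_i$, the definition of $Z$ reads

$$\min_{\theta\in\Theta}\ \sup_{(\bar\rho,y)\in\mathcal K}\big[\bar\rho-\rho+\langle\theta,y-z\rangle\big]=-Z.$$

Exchange the minimum and the supremum by the minimax theorem. The mean value theorem gives $G(y)-G(z)\ge\min_\theta\langle\theta,y-z\rangle$. Thus

$$\rho+G(z)\le\sup_{\mathcal K}\,[\bar\rho+G(y)]+Z.$$

Finally, consider a decentralized policy with features $z'$ and mean $y$. The $z_i'$ are independent, so Theorem 4.1 for uncontrolled agents gives

$$G(y)-\mathbb EG(z')\le\mathbb E\sup_{\theta\in\Theta}\langle\theta,y-z'\rangle\le Cw(\nabla G).$$

Hence $\sup_{\mathcal K}[\bar\rho+G(y)]\le V^{\rm dec}+Cw(\nabla G)$, and the theorem follows. ∎

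*Proof of Corollary 4.4.* (a) If controls converge in $L^2(dt\times\Pr)$, then the solutions of (4) converge uniformly in time in $L^2$, by the standard Lipschitz estimate. The growth condition on $\ell_i$ gives uniform integrability, so the objective converges. Finite-valued adapted step controls are dense in this $L^2$ space. It therefore suffices to bound the value of one such centralized control.

Fix its time grid and its finite set of values. These define a transition-independent system in which an agent's state is its Brownian path so far, with a last step that reveals the full path. The agent's trajectory determines $X^i$, $z_i$ and a bounded $\rho_i$. Apply Theorem 4.3, whose constant depends on neither the grid nor the action set. Fixing the seeds of a decentralized policy at values that do at least as well as average gives an admissible decentralized control.

(b) Uniformly over controls, $\mathbb E|X^i_t-X^i_s|=O(\sqrt{|t-s|})$. Replacing the integral by its Riemann sum on $H$ equally spaced times thus changes every value by $O(H^{-1/2})$. This sum is $G(z)=\frac1H\sum_hF(\sqrt H\,z_{\cdot,h})$, where $z_i=H^{-1/2}(\phi(X^i_{h/H}))_{h\le H}$ lies in the unit ball of $\mathbb R^{Hp}$. By Fact A.2, $w(\nabla G)\le\sqrt H\,w(\nabla F)$. Part (a) gives $\mathrm{Gap}=O(\sqrt H\,w(\nabla F)+H^{-1/2})$. Choose $H=\lceil1/w(\nabla F)\rceil$, or let $H\to\infty$ if the width is zero. ∎

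## E Coupled Dynamics and Common Noise

We prove Theorem 4.6. Fix a step $t$ and a signal history $\zeta=\xi_{<t}$. Let $V_{i,t}(x,\zeta;\theta)$ be agent $i$'s optimal frozen value from state $x$, where $\theta=(m,u)$ is a plan and price for the remaining steps.

For a product law $\nu$ on joint states, let $U_t(\nu,\zeta)$ be (2) for the system started at step $t$ from $\nu$, with the same $\Lambda$. Let $\omega_t$ be the largest width of $\{(V_{i,t}(x_i,\zeta;\theta))_i:\theta\}$ over joint states $x$ and histories $\zeta$. Set $U_{T+1}=\omega_{T+1}=0$.

**Step 1: Sampling.** The objectives defining $U_t(\delta_X,\zeta)$ and $U_t(\nu,\zeta)$ differ by $\frac1n\sum_i[V_{i,t}(X_i,\zeta;\theta)-\int V_{i,t}\,d\nu_i]$. By Fact A.3,

$$\mathbb E_{X\sim\nu}\,U_t(\delta_X,\zeta)\le U_t(\nu,\zeta)+\sqrt{2\pi}\,\omega_t/n. \tag{8}$$

**Step 2: Backward induction.** Fix a joint state $x$ and joint action $a$. Let $\bar r(x,a)$ be the average reward, and let $\nu^\xi$ be the product law of the next state given $\xi_t=\xi$. We claim that

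$$\bar r(x,a)+\mathbb E_\xi\,U_{t+1}(\nu^\xi,(\zeta,\xi))\le U_t(\delta_x,\zeta). \tag{9}$$

Take the plan that starts with the true field of $(x,a)$ and, after each $\xi$, continues with a near-optimal plan for $U_{t+1}$. Against any price, each agent can play $a_i$ and then act optimally. The price terms at step $t$ cancel. The remaining terms are at least their minimum over continuation prices, which proves (9).

Combining (8), (9) and the centralized Bellman equation, backward induction bounds the optimal centralized value from $(x,\zeta)$ by $U_t(\delta_x,\zeta)+\sqrt{2\pi}\sum_{l>t}\omega_l/n$. Applying (8) to the initial law, and then Lemma 3.2, yields

$$\mathrm{Gap}\le\Lambda T\kappa+\frac{\sqrt{2\pi}}n\sum_{t=1}^T\omega_t. \tag{10}$$

**Step 3: Bounding the widths.** Put $g_t=W^\top u_t$. Then $V_{i,t}=\max_a\mathbb E_\xi Q_i^{a,\xi}$, where

$$Q_i^{a,\xi}=r_{i,t}(x_i,a,m_{i,t})+\langle g_{i,t},\phi_{i,t}(x_i,a)\rangle+\sum_{s}P_{i,t}(s\mid x_i,a,m_{i,t},\xi)\,V_{i,t+1}(s,(\zeta,\xi);\theta).$$

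Since $|g_{i,t}|\le\Lambda$, all frozen values are bounded in absolute value by $2T\Lambda$. Writing $\Delta$ for the change between two parameters,

$$|\Delta Q_i^{a,\xi}|^2\le3\Big[(1+4\beta T\Lambda)^2|\Delta m_{i,t}|^2+|\Delta g_{i,t}|^2+\sum_s|\Delta V_{i,t+1}(s)|^2\Big].$$

The maximum over actions is $1$-Lipschitz in the Euclidean norm. Fact A.2 and (3) therefore give

$$\omega_t\le\sqrt3\,|\mathcal A|\Big[(1+4\beta T\Lambda+\Lambda)\sqrt p\,n\kappa+|\mathcal S|\,\omega_{t+1}\Big].$$

Hence $\omega_t\le4T^2\Lambda(1+\beta)(\sqrt3|\mathcal S||\mathcal A|)^T\sqrt p\,n\kappa$. Substitute this into (10) and use $\Lambda\le2^{T+1}(1+\beta)^T$. ∎

## F Lower Bounds

The first two constructions use $\beta=0$ and $W_{ij}=\mathbf 1\{i\ne j\}/(n-1)$. Under a decentralized policy, agents are then independent given the signals. A prime denotes a second run of the same agent, with the same signals and a fresh initial state and seed. With $y_i=\mathbb E[\phi_{i,t}\mid\xi_{<t}]$,

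$$\frac1n\sum_i\mathbb E\langle\phi_{i,t},m_{i,t}\rangle=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\langle y_i,y_j\rangle\le\frac1n\sum_i\mathbb E|y_i|^2=\frac1n\sum_i\mathbb E\langle\phi_{i,t},\phi_{i,t}'\rangle. \tag{11}$$

### F.1 Proof of Theorem 4.2(b)

Let $n=d+1$ and $K=\min\{n,\max\{1,\lfloor Hp/8\rfloor\}\}$. Choose a code $E:\{\pm1\}^K\to\{\pm1\}^{Hp}$ of distance at least $Hp/4$, using Fact A.4 or, if $K=1$, repetition. Split the agents into $K$ groups of size at least $\lfloor n/K\rfloor$, and let $j(i)$ be the group of agent $i$.

Agent $i$ starts with a uniform sign $\sigma_i$. At step 1 it chooses $x_i\in\{\pm1\}^K$, and its state stores $(\sigma_i,x_i)$. Over the next $H$ steps, its features are the successive length-$p$ blocks of $E(x_i)/\sqrt p$. At each of these steps it earns

$$\tfrac12\langle\phi_{i,t},m_{i,t}\rangle+\tfrac18\,\sigma_i\,x_{i,j(i)}.$$

A central controller gives every agent the same $x$, whose $j$th coordinate is a majority sign of group $j$. By Fact A.4, its value is at least $\frac H2+\frac H8\sqrt{K/(6n)}$.

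For a decentralized policy, let $D_i=\Pr[x_i\ne x_i']$. The distance of the code gives $\sum_t\mathbb E\langle\phi_{i,t},\phi'_{i,t}\rangle\le H(1-D_i/2)$. Since $x_i'$ is independent of $\sigma_i$,

$$\mathbb E[\sigma_ix_{i,j(i)}]=\mathbb E\big[\sigma_i(x_{i,j(i)}-x'_{i,j(i)})\big]\le2D_i.$$

By (11), the value is at most $\frac1n\sum_i\big[\frac H2(1-\frac{D_i}2)+\frac H4D_i\big]=\frac H2$. The claim follows from $K\ge\min\{n,Hp/16\}$ and $n\le2d$. ∎

### F.2 Proof of Theorem 4.7

Let $\mathcal S=\mathcal A=\mathbb F_q$, let the signals be uniform on $\mathbb F_q$, and put $\eta=(1-1/q)^L$. There are $N$ agents of each type $e\in\{0,1\}^L$. An agent of type $e$ evolves as follows.

- At step 1, its state is a uniform bit $\sigma\in\{0,1\}$. It chooses $a_1$, earns $\eta\mathbf 1\{a_1=\sigma\}$, and moves to state $a_1$.
- At step $l+1$, for $l\in[L]$, it earns nothing. Action $a$ moves it from $s$ to $s+a(\xi_{l+1}-e_l)$.
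- At step $L+2$, its feature is the standard basis vector of $\mathbb R^q$ indexed by its state. It earns $\langle\phi,m\rangle$, the fraction of other agents in that state.

**Centralized value.** Let $f(e)$ be a majority of the initial bits of type $e$, and extend $f$ to a multilinear polynomial on $\mathbb F_q^L$. At step 1, each agent of type $e$ plays $f(e)$. At step $l+1$, it plays the slope of the affine map

$$X\mapsto f(\xi_2,\dots,\xi_l,X,e_{l+1},\dots,e_L).$$

This slope is known before $\xi_{l+1}$ is drawn. By induction, the agent moves from the value of this map at $e_l$ to its value at $\xi_{l+1}$. All agents therefore finish in the state $f(\xi_2,\dots,\xi_{L+1})$. By Fact A.4,

$$V^*\ge1+\eta\Big(\frac12+\frac1{4\sqrt N}\Big).$$

**Decentralized value.** Fix an agent and let $D=\Pr[a_1\ne a_1']$. Since $a_1'$ is independent of $\sigma$, we have $\Pr[a_1=\sigma]\le\frac12+D$.

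Suppose that the two runs are in different states at step $l+1$. Given their actions, the difference of their next states is an affine function of $\xi_{l+1}$ that is nonzero at $e_l$. It vanishes with probability at most $1/q$. The runs thus finish in different states with probability at least $\eta D$.

By (11), this agent's term in the upper bound on the value is at most $\eta(\frac12+D)+1-\eta D=1+\eta/2$. Hence $V^{\rm dec}\le1+\eta/2$. ∎

### F.3 Proof of Proposition 4.5

Take a code $\mathcal C\subset\{\pm1\}^n$ from Fact A.4. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ below $0.8$ and $1$ above $0.9$. Choose the constant $K>0$ so that $e^K\Pr[\tanh B^1_1\ge0.9]=2$. Define

$$\psi_v(x)=\psi\Big(\frac1n\sum_iv_i\tanh x_i\Big),\qquad G=K\sum_{v\in\mathcal C}\psi_v.$$

For distinct $v,v'\in\mathcal C$, the two arguments of $\psi$ sum to at most $\|v+v'\|_1/n\le1.5$. The closed supports of the $\psi_v$ are therefore disjoint. Thus $0\le G\le K$, and $G$ agrees locally with a single term. Its off-diagonal second derivatives are $O(n^{-2})$ and its diagonal ones are $O(n^{-1})$. This gives both derivative bounds.

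**Centralized value.** By symmetry, $Z=\mathbb Ee^{nK\psi_v(B_1)}$ does not depend on $v$. The choice of $K$ gives $Z\ge2^n\ge2$. By disjointness,
$$\mathbb Ee^{nG(B_1)}=1+|\mathcal C|(Z-1)\ge|\mathcal C|Z/2.$$
Fact A.5 now gives

$$V^*\ge\frac{\log Z}n+\frac18-\frac{\log2}n.$$

**Decentralized value.** The coordinates of $X_1$ are independent. For $I\subseteq\mathcal C$, let $G_I=\sum_{v\in I}\psi_v(X_1)$. By disjointness this sum is a maximum, so changing one coordinate changes it by at most $2\|\psi'\|_\infty/n$. The Efron–Stein inequality [6] gives $\operatorname{Var}G_I\le\|\psi'\|_\infty^2/n$. Since $G_IG_{\mathcal C\setminus I}=0$,

$$\mathbb EG_I\cdot\mathbb EG_{\mathcal C\setminus I}=-\operatorname{Cov}(G_I,G_{\mathcal C\setminus I})\le\|\psi'\|_\infty^2/n.$$

Choose $I$ greedily so that these two expectations differ by at most $\max_v\mathbb E\psi_v(X_1)$. The smaller one is at most $\|\psi'\|_\infty/\sqrt n$, so

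$$\mathbb EG(X_1)\le K\max_v\mathbb E\psi_v(X_1)+O(n^{-1/2}).$$

Applying Fact A.5 to $nK\psi_v$ for the maximizing $v$ gives $V^{\rm dec}\le\frac1n\log Z+O(n^{-1/2})$. Therefore $\mathrm{Gap}\ge1/8-o(1)$. ∎
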